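# An Optimal PAC Algorithm under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the realizable PAC model, a majority vote over a constant number of consistent hypotheses is optimal up to an iterated logarithm (Simon, 2015), and a vote over three independently trained ones is optimal up to a constant factor (Rawal and Zhivotovskiy, 2026). Both results require fully independent examples. We show that almost all of this independence can be dropped. For every class of VC-dimension $d$ and every consistent algorithm, the majority of three keeps the optimal sample size $O((d+\log(1/\delta))/\epsilon)$ when the examples within each of its three independent blocks are only $O(d+\log(1/\delta))$-wise independent. This order of independence does not grow with $1/\epsilon$, and no algorithm can lower it by more than a constant factor. In the same setting, a single consistent hypothesis can miss optimality by a power of $1/\epsilon$. We also give an optimal algorithm that needs no independent blocks: one $O(d\log(1/\epsilon)+\log(1/\delta))$-wise independent sample suffices.

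**Keywords:** PAC-learning, sample size, optimal PAC algorithm, majority vote, limited independence

## 1. Introduction

Learning a class of VC-dimension $d$ to error $\epsilon$ with confidence $1-\delta$ takes $\Omega((d+\log(1/\delta))/\epsilon)$ examples (Ehrenfeucht et al., 1989). A consistent algorithm comes within a factor $\log(1/\epsilon)$ of this bound (Blumer et al., 1989). The factor was removed by voting:

- Simon (2015) combined $2K-1$ consistent hypotheses and obtained, for constant $K$, the sample size $O((d\,\ell_K(1/\epsilon)+\log(1/\delta))/\epsilon)$. Here $\ell_K$ is a truncated $K$-fold logarithm.
- Hanneke (2016) matched the lower bound with a larger vote. Larsen (2023) did so with bagging. Aden-Ali et al. (2023) did so with a vote over one-inclusion predictors.
- Aden-Ali et al. (2024) proved that three consistent hypotheses, trained on disjoint blocks, are optimal in expectation. Rawal and Zhivotovskiy (2026) proved that they are optimal for every $\delta$.

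The order of the bound is therefore final, and a stronger theorem must reach it from a weaker assumption. All the results above assume that the whole sample is independent. We assume only that any $k$ examples are independent, which is the guarantee provided by sampling with polynomial hash functions. Such samples have been studied in computational geometry (Mulmuley, 1996; Goodrich and Ramos, 1997). They are not weakly dependent in the sense of, for instance, Dagan et al. (2019), since $k$ examples may determine all the others. We know of no earlier optimal PAC bound for general VC classes in this setting.

Our results are the following.

- **The vote stays optimal (Theorem 4).** Suppose that the blocks are pairwise independent and that each is $32(d+\lceil\ln(1/\delta)\rceil)$-wise independent. Then the majority of three arbitrary consistent hypotheses is optimal. Up to the value of the constant, the theorem of Rawal and Zhivotovskiy is the special case of full independence.
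- **The assumption is tight (Theorems 9 and 10).** Every algorithm with the optimal guarantee needs $k=\Omega(d+\log(1/\delta))$. For fixed $k$, a single consistent hypothesis can be polynomially suboptimal. So can the plain vote, if the blocks depend on each other.
- **Independent blocks can be avoided (Theorem 11).** A different vote, with $O(\log(1/\epsilon))$ calls of the consistent algorithm, is optimal on any single sample that is $O(d\log(1/\epsilon)+\log(1/\delta))$-wise independent.

From Simon (2015) we take the idea of bounding the common error region of several voters by restricting attention to a subregion of the domain. From Aden-Ali et al. (2024) and Rawal and Zhivotovskiy (2026) we take the representation of the moments of this overlap by inclusion probabilities, which already uses only pairwise independence of the blocks. The analysis departs from theirs in two places:

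- They rely on the bound of Blumer et al., whose proof by symmetrization needs full independence. We replace it by counting $k$-tuples of examples (Lemmas 5 and 6). The resulting tail is only polynomial, and this is unavoidable.
- Rawal and Zhivotovskiy condition on rare events and use an exponential tail to pay for the conditioning. We use an interpolation argument for which a polynomial tail is enough (Lemma 7).

Section 2 collects notation and tools. Section 3 proves the main theorem, and Section 4 contains the lower bounds. Section 5 treats a single sample. Section 6 lists variants and open questions.

## 2. Definitions, Notations and Facts

We write $\log$ for the binary and $\ln$ for the natural logarithm, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The symbols $c_0,c_1,c_2$ denote universal constants, which we do not optimize. As usual, all sets and maps that occur are assumed to be measurable.

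Let $C$ be a class of functions $X\to\{0,1\}$ of VC-dimension $d\ge1$. Let $f\in C$ be the target and $P$ a probability measure on $X$. The *error set* of a hypothesis $h$ is $\{x:h(x)\ne f(x)\}$, and $er(h)$ is its $P$-measure. The error sets of the members of $C$ form a family of VC-dimension $d$. A *consistent function* $L$ maps each finite sequence of examples labeled by a concept of $C$ to a member of $C$ that agrees with these labels.

A random sequence $x_1,\dots,x_m$ is *$k$-wise $P$-distributed* if any $k$ or fewer of its entries are independent with law $P$. We use the same term for the sample obtained by labeling the sequence with $f$. For $A\subseteq X$, let $\nu(A)=|\{i:x_i\in A\}|$.

We use the estimates $(n/k)^k\le\binom nk\le\sum_{j\le k}\binom nj\le(en/k)^k$ for $n\ge k$, and the bounds of Chernoff and Hoeffding. We also use Sauer's lemma: a family of VC-dimension at most $d$ has at most $(en/d)^d$ traces on $n\ge d$ points. Three further results are needed.

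**Theorem 1 (Blumer et al., 1989)** *With probability at least $1-\delta$, every $h\in C$ that is consistent with $s\ge d$ independent examples satisfies $er(h)\le\frac2s\left(d\log\frac{2es}d+\log\frac2\delta\right)$.*

Consequently there is a constant $c_0\ge 1$ such that, for $s\ge c_0d$ and every distribution,
$$\Pr[\text{some consistent } h\in C \text{ has error above } 1/24]\le e^{-s/c_0}. \tag{1}$$

**Theorem 2 (Haussler, 1995)** *Let $\mathcal A$ be a family of sets of VC-dimension at most $d$, let $Q$ be a probability measure, and let $0<\gamma\le1$. There is a subfamily $\mathcal B$ of size at most $e(d+1)(2e/\gamma)^d\le(30/\gamma)^d$ such that every $A\in\mathcal A$ satisfies $Q(A\triangle B)\le\gamma$ for some $B\in\mathcal B$.*

**Theorem 3 (Bellare and Rompel, 1994)** *Let $k\ge4$ be even, let $Z$ be a sum of $k$-wise independent $[0,1]$-valued random variables, and let $\mu=\mathbb EZ$. Then, for $a>0$,*
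$$\Pr[|Z-\mu|\ge a]\le8\left(\frac{k\mu+k^2}{a^2}\right)^{k/2}.$$

## 3. Optimality of the Majority Vote under Limited Independence

Fix a consistent function $L$ and an integer $K\ge2$. We study the variant $L'_K$ of Simon's algorithm that works on disjoint blocks (Simon, 2015, Section 5):

1. Receive blocks $S_1,\dots,S_{2K-1}$ of $m$ labeled examples each.
2. Compute $h_j=L(S_j)$ for every $j$.
3. Output the pointwise majority of $h_1,\dots,h_{2K-1}$.

**Theorem 4** *Let $0<\delta<1$ and $k\ge32(d+\lceil\ln(1/\delta)\rceil)$. Suppose that the blocks are pairwise independent and that each is $k$-wise $P$-distributed. Then, with probability at least $1-\delta$, the output $h$ of $L'_K$ satisfies*
$$er(h)=O\left(\frac1m\left(d+\log\frac1\delta\right)\right),$$
*where the hidden constant is universal. In particular, $L'_2$ reaches error $\epsilon$ with $O((d+\log(1/\delta))/\epsilon)$ examples.*

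The proof rests on three lemmas. The first two show that a voter is unlikely to err on a large part of any fixed region. The third turns this into a bound on the overlap of two voters. We begin with a fact about independent points, proved by a sampling argument in the style of Clarkson and Shor (1989).

**Lemma 5** *Let $\mathcal D$ have VC-dimension at most $d$, and suppose that $Q(D)\le\eta$ for all $D\in\mathcal D$, where $0<\eta\le1$. For $k\ge d$, the probability $p$ that $k$ independent draws from $Q$ lie in a common member of $\mathcal D$ is at most $90^k\eta^{k-d}$.*

**Proof** Draw $n=\lceil k/\eta\rceil\le2k/\eta$ independent points. Call a set of $k$ indices *covered* if some $D\in\mathcal D$ contains the corresponding points and at most $3k$ of the $n$ points in total.

If the first $k$ points lie in a common member of $\mathcal D$, choose one as a function of these points. The expected number of further points in it is at most $(n-k)\eta\le k$. By Markov's inequality, $\{1,\dots,k\}$ is therefore covered with probability at least $p/2$.

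By Sauer's lemma, at most $(en/d)^d\binom{3k}k$ index sets are covered. All index sets are equally likely to be covered, and $(en/d)^d\le(2e)^k\eta^{-d}$. Hence
$$\frac p2\le\frac{(en/d)^d\binom{3k}k}{\binom nk}\le(2e)^k\eta^{-d}(3e)^k\eta^k .$$
The claim follows from $12e^2<90$. ■

**Lemma 6** *Let $\mathcal A$ have VC-dimension at most $d$, let $k\ge4d$ be even, and let $x_1,\dots,x_m$ be $k$-wise $P$-distributed. Put $c_1=30\cdot2000^4$. For every $u>0$ and every fixed set $R$ with $P(R)\le\rho$,*
$$\Pr\left[\exists A\in\mathcal A:\ P(A\cap R)\ge u,\ \ \nu(A\cap R)\le\frac{mu}8\right]\le\left(\frac\rho u\right)^d\left(\frac{c_1k}{mu}\right)^{k/4}. \tag{2}$$

**Proof** We may assume $u\le P(R)$, since otherwise the event is empty. Put $\eta=\sqrt{k/(mu)}$. We may also assume $\eta\le1/4$, since otherwise the right-hand side exceeds 1.

Apply Theorem 2 to the sets $A\cap R$ and the measure $P(\cdot\mid R)$. This gives a family $\mathcal B$ of at most $(30\rho/(\eta u))^d$ subsets of $R$ such that each $A\cap R$ is within $P$-distance $\eta u$ of some $B\in\mathcal B$.

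Suppose that $A$ witnesses the event in (2), and let $B$ be its approximation. Then $P(B)\ge u/2$. With $\mu=mP(B)$ we have $\nu(A\cap R)\le\mu/4$. Thus one of the following events occurs:

- (i) $\nu(B)\le\mu/2$.
- (ii) $\nu(D)\ge\mu/4$ for some $D$ in $\mathcal D_B=\{B\setminus A':A'\in\mathcal A,\ P(B\setminus A')\le\eta u\}$.

Fix any $B\in\mathcal B$ with $P(B)\ge u/2$, and note that $\mu\ge k/(2\eta^2)\ge8k$. By Theorem 3, event (i) has probability at most
$$8\left(\frac{4(k\mu+k^2)}{\mu^2}\right)^{k/2}\le8\left(\frac{9k}{2\mu}\right)^{k/2}\le8(3\eta)^k .$$

For (ii), let $Y$ count the sets of $k$ indices whose points lie in a common member of $\mathcal D_B$. This family has VC-dimension at most $d$, and its members have measure at most $2\eta$ under $P(\cdot\mid B)$. Any $k$ of the points are independent, so Lemma 5 gives
$$\mathbb EY\le\binom mkP(B)^k\,90^k(2\eta)^{k-d}\le\left(\frac{180e\mu}k\right)^k\eta^{k-d}.$$
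Event (ii) forces $Y\ge(\mu/(4k))^k$. Its probability is therefore at most $(720e)^k\eta^{k-d}$.

The two bounds add up to at most $2000^k\eta^{k-d}$. A union bound over $\mathcal B$ yields $(\rho/u)^d\,30^d\,2000^k\,\eta^{k-2d}$. Since $d\le k/4$, this is at most $(\rho/u)^d(c_1\eta^2)^{k/4}$. ■

We now isolate the property of a voter that the vote needs. Let $\alpha>0$ and let $q\ge1$ be an integer. A random set $A\subseteq X$ is *$(\alpha,q)$-thin* if, for all $t,v\ge1$ and every fixed $R$ with $P(R)\le t\alpha$,
$$\Pr\left[P(A\cap R)\ge v\,t^{1/8}\alpha\right]\le v^{-4q}. \tag{3}$$
For $R=X$, this bounds the measure of $A$ only at the scale $\alpha^{7/8}$. The intersection of two independent thin sets is nevertheless of order $\alpha$.

**Lemma 7** *If $A$ and $A'$ are independent and $(\alpha,q)$-thin, then $\|P(A\cap A')\|_q\le7\alpha$.*

**Proof** Since $1+\int_1^\infty2qv^{2q-1}v^{-4q}\,dv=2$, condition (3) implies
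$$\|P(A\cap R)\|_{2q}\le\sqrt2\,t^{1/8}\alpha\qquad\text{whenever }t\ge1\text{ and }P(R)\le t\alpha. \tag{4}$$

Let $g$ be a fixed probability density with respect to $P$. From $g^{1/4}\le\alpha^{3/4}g+\min\{g,1/\alpha\}^{1/4}$ we get
$$\int_Ag^{1/4}\,dP\le\alpha^{3/4}+\int_0^{\alpha^{-1/4}}P(A\cap\{g>s^4\})\,ds .$$
The set $\{g>s^4\}$ has measure at most $s^{-4}$, so (4) applies with $t=1/(\alpha s^4)\ge1$. Minkowski's inequality gives
$$\left\|\int_Ag^{1/4}\,dP\right\|_{2q}\le\alpha^{3/4}+\sqrt2\,\alpha^{7/8}\int_0^{\alpha^{-1/4}}\frac{ds}{\sqrt s}=(1+2\sqrt2)\,\alpha^{3/4}. \tag{5}$$

For $y=(y_1,\dots,y_q)\in X^q$, put $p(y)=\Pr[y_1,\dots,y_q\in A]$, and define $p'$ in the same way from $A'$. By independence and Fubini's theorem,
$$\mathbb E\,P(A\cap A')^q=\int pp'\,dP^q .$$
By the Cauchy–Schwarz inequality and symmetry, it suffices to show that $\sigma^2:=\int p^2\,dP^q\le(7\alpha)^q$.

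Assume $\sigma>0$. Then $G=p^2/\sigma^2$ is a fixed probability density on $X^q$, and
$$\sigma=\int p\,G^{1/2}\,dP^q=\mathbb E\int_{A^q}G^{1/2}\,dP^q. \tag{6}$$
Factor $G$ into conditional densities, $G(y)=\prod_{i=1}^qg_i(y_i\mid y_{<i})$, and define
$$W_i(y)=\frac{\alpha^{3/4}}{10}+\int_Ag_i(z\mid y_{<i})^{1/4}\,dP(z),\qquad H(y)=\prod_{i=1}^q\frac{\mathbf 1_A(y_i)\,g_i(y_i\mid y_{<i})^{1/4}}{W_i(y)} .$$
These functions have three properties:

- $W_i$ depends only on $A$ and $y_{<i}$. Integrating out $y_q,\dots,y_1$ in this order shows that $\int H\,dP^q\le1$ for every outcome of $A$.
- For fixed $y$, (5) gives $\|W_i(y)\|_{2q}\le4\alpha^{3/4}$. Hence $\mathbb E\prod_iW_i(y)^2\le(4\alpha^{3/4})^{2q}$ by Hölder's inequality.
- Pointwise, $\mathbf 1_{A^q}G^{1/2}=H^{2/3}\left(G\prod_iW_i^2\right)^{1/3}$.

Insert the last identity into (6). Apply Hölder's inequality to the integral and then Jensen's inequality to the expectation. This gives
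$$\sigma\le\left(\int G\;\mathbb E\prod_iW_i^2\;dP^q\right)^{1/3}\le(4\alpha^{3/4})^{2q/3}.$$
Thus $\sigma^2\le(4^{4/3}\alpha)^q\le(7\alpha)^q$. ■

Theorem 4 will follow from a stronger statement about moments.

**Theorem 8** *Let $q\ge1$ be an integer. If the blocks are pairwise independent and each is $32(d+q)$-wise $P$-distributed, then the output $h$ of $L'_K$ satisfies*
$$\|er(h)\|_q\le896\,c_1\frac{d+q}m .$$

**Proof** Put $k=32(d+q)$ and $\alpha=c_1k/m$. The error set $E_j$ of $h_j$ contains no instance of $S_j$. Apply Lemma 6 to this block and the family of error sets, with $\rho=t\alpha$ and $u=vt^{1/8}\alpha$. For $t,v\ge1$ and $P(R)\le t\alpha$, we obtain
$$\Pr[P(E_j\cap R)\ge u]\le t^d\,(vt^{1/8})^{-8(d+q)}\le v^{-4q}.$$
So each $E_j$ is $(\alpha,q)$-thin.

A point misclassified by $h$ lies in at least $\binom K2$ of the sets $E_i\cap E_j$ with $i<j$. By Lemma 7,
$$\|er(h)\|_q\le\binom K2^{-1}\sum_{i<j}\|P(E_i\cap E_j)\|_q\le\frac{2(2K-1)}K\cdot7\alpha\le28\alpha .\qquad■$$

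By Markov's inequality, $er(h)\le\delta^{-1/q}\|er(h)\|_q$ with probability at least $1-\delta$. The choice $q=\lceil\ln(1/\delta)\rceil$ proves Theorem 4. If the blocks are only $k$-wise $P$-distributed for some $k\ge64d$, the choice $q=\lfloor k/64\rfloor$ still gives, with probability at least $1-\delta$,
$$er(h)=O\left(\frac km\,\delta^{-128/k}\right). \tag{7}$$

## 4. Losing Optimality by Assuming Less

The lower bounds use the standard construction of $k$-wise independent bits from linear codes (see Benjamini et al., 2012). For $N\ge k$, there are $k$-wise independent fair bits $b_1,\dots,b_N$ with
$$\Pr[b_1=\dots=b_N=0]\ge\frac12\left(\frac k{eN}\right)^k\ge(6N)^{-k}. \tag{8}$$
To see this, let $w$ be the least integer with $2^w\ge(eN/k)^k$. Choose $v_1,\dots,v_N\in\mathbb F_2^w$ one by one so that none is a sum of fewer than $k$ earlier ones. This is possible because fewer than $2^w$ vectors are excluded at each step. Any $k$ of the $v_i$ are linearly independent. Hence the bits $b_i=\langle v_i,\xi\rangle$, with $\xi$ uniform, are as required.

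Part (a) of the next theorem is an elementary subspace argument, included for completeness. Feldman and Ghazi (2017) use related examples for $k$-wise statistical queries.

**Theorem 9** *For each $d\ge1$ there is a class of VC-dimension $d$ with the following properties. Consider any, possibly randomized, learner that receives three mutually independent $k$-wise $P$-distributed blocks of size $m$.*

*(a) If $3k<d$, then for some $P$, $f$ and law of the blocks, its error exceeds $1/4$ with probability greater than $1/4$.*

*(b) If $N$ is an integer with $k\le N\le m$, then for some $P$, $f$ and law of the blocks, its error is at least $N/(4m)$ with probability at least $\frac1{16}(k/(eN))^{3k}$.*

**Proof** Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$. Let $X=\mathbb K^{2d}$, and let $C$ consist of the indicators of linear subspaces of dimension at most $d$. The shattered sets are the linearly independent sets of size at most $d$.

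(a) Choose a finite subfield $F$ with $|F|\ge\max\{m,16\}$ and distinct $a_1,\dots,a_m\in F$. Draw $M$ uniformly from $GL_{2d}(F)$, and let $f$ be the indicator of $M(\mathbb K^d\times\{0\})$. A draw from $P$ is $M(z,0)$ or $M(0,z)$ according to a fair coin, with $z$ uniform in $F^d$. To generate a block, draw a polynomial $p$ of degree less than $k$ with uniform coefficients in $F^d$. For the $i$-th instance, use $z=p(a_i)$ and a fresh coin. Given $M$, the three blocks are independent and $k$-wise $P$-distributed.

The $3k$ coefficient vectors span a proper subspace $Z$ of $F^d$. Condition on the polynomials, on all coins including those of the learner, and on the restriction of $M$ to $Z\times Z$. This fixes the hypothesis. For $z\notin Z$, each of $M(z,0)$ and $M(0,z)$ is still uniform on $F^{2d}\setminus M(Z\times Z)$, and their labels are 1 and 0. The expected error is therefore at least $\frac12(1-1/|F|)\ge15/32$. This also holds for some fixed $M$, for which the error exceeds $1/4$ with probability at least $7/24$.

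(b) Take two concepts that agree on an instance $z_0$ and differ on an instance $z_1$. Let $g=\lceil m/N\rceil$, and define $p$ by $(1-p)^g=1/2$. Then $p\ge1/(2g)\ge N/(4m)$. Put $P(z_1)=p$ and $P(z_0)=1-p$.

Build $N$ groups of $g$ instances from the bits in (8). If $b_j=0$, group $j$ consists of copies of $z_0$. Otherwise it is drawn afresh from $P^g$ conditioned on containing $z_1$. Any $k$ groups are independent with law $P^g$, so the first $m$ instances form a $k$-wise $P$-distributed block.

Three independent such blocks all miss $z_1$ with probability at least $\frac18(k/(eN))^{3k}$. In that case, for one of the two targets, the learner mislabels $z_1$ with probability at least $1/2$. ■

Now fix $\delta\le1/4$ and put $\lambda=\ln(1/\delta)$. Suppose that, for all $m$, a learner guarantees error at most $c(d+\lambda)/m$ with probability $1-\delta$, where $c\ge1$. Part (a) forces $d\le3k$. Part (b), with $N=\lfloor4c(3k+\lambda)\rfloor+1$, then forces
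$$\lambda/k\le\ln16+3\ln\big(e(13c+4c\lambda/k)\big).$$
So $\lambda/k$ is bounded in terms of $c$. Hence $k=\Omega(d+\log(1/\delta))$, and the order of independence in Theorem 4 is best possible. Part (b) also shows that a factor $\delta^{-\Omega(1/k)}$ is needed in (7).

The next result shows that neither the vote nor the independence between blocks can be omitted from Theorem 4.

**Theorem 10** *For every $k\ge1$ there are a class of VC-dimension 1 and a consistent function $L$ such that the following holds for infinitely many $m$, with suitable $P$ and $f$. In each of the two situations below, the law of the sample can be chosen so that the error is at least $\frac1{48}m^{-1+1/(3k+1)}$ with probability at least $1-e^{-2}$.*

*(a) The three blocks are mutually independent and $k$-wise P-distributed, and $L$ is applied to their concatenation.*

*(b) The concatenation of the three blocks is $k$-wise $P$-distributed, and $L'_2$ is applied.*

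**Proof** For $N\ge k$, put $r=8(6N)^{3k}$ and $m=rN/4\le(6N)^{3k+1}$. Let $P$ be uniform on $X_N=\mathbb Z_r\times\{0,1\}\times\mathbb Z_r$. The concepts are the target $f=0$ and the indicators of the disjoint sets $B_j=\{j\}\times\{1\}\times\mathbb Z_r$. Taking the disjoint union over all $N$ gives one class of VC-dimension 1. Note that
$$P(B_j)=\frac N{8m}\ge\frac1{48}m^{-1+1/(3k+1)}.$$
On a sample from $X_N$ with all labels 0, let $L$ return the indicator of a set $B_j\subseteq X_N$ that the sample misses, if there is one. It prefers the $j$ that equals the sum of the third coordinates. In all other cases $L$ is an arbitrary consistent function.

(a) In each block, draw all first and third coordinates independently and uniformly. For each $j$, take an independent copy of the bits in (8), extended by fresh fair bits. Use these bits, in order, as second coordinates of the instances with first coordinate $j$. The block is $k$-wise $P$-distributed.

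Condition on the first coordinates. In each block, at most $r/4$ values $j$ occur more than $N$ times. So at least $r/4$ values occur at most $N$ times in every block. For each of them, independently, all three blocks miss $B_j$ with probability at least $8/r$. Hence some $B_j$ is missed with probability at least $1-e^{-2}$.

(b) Start from the sample in (a). Let $j^*$ be the first $j$ such that all blocks miss $B_j$, or 0 if there is none. In each block, change the third coordinate of the last instance so that the third coordinates sum to $j^*$. Given all first and second coordinates, any $k<m$ third coordinates are still independent and uniform. So the concatenation is $k$-wise $P$-distributed. Whenever $B_{j^*}$ is missed, all three voters return it. ■

For example, take $d=1$, $\delta=1/4$ and $k=96$. The majority of three needs $O(1/\epsilon)$ examples, whereas a consistent algorithm on the same data can need $\Omega(\epsilon^{-1-1/288})$ for arbitrarily small $\epsilon$. Under full independence, the corresponding gap is only logarithmic.

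## 5. Reaching Optimality with a Single Sample

In Theorem 10(b), the voters coordinate their errors by reading many examples. We now prevent this by showing $L$ only a few examples, selected by boosting.

**Theorem 11** *There is a randomized algorithm which, given $d$ and $0<\epsilon,\delta<1$, makes $O(\log(2/\epsilon))$ calls of an arbitrary consistent function $L$ and has the following guarantee. It uses*
$$n=O\left(\frac1\epsilon\left(d+\log\frac1\delta\right)\right)$$
*examples, and for some $k=O(d\log(2/\epsilon)+\log(1/\delta))$ it has error at most $\epsilon$ with probability at least $1-\delta$ on every $k$-wise $P$-distributed sample of this size.*

With the constant $c_2$ from Lemma 12 below, put
$$q=\left\lceil\ln\frac6\delta\right\rceil,\quad m=\left\lceil\frac{60c_2(d+q)}\epsilon\right\rceil,\quad T=\left\lceil8\log\frac m{d+q}\right\rceil,\quad s=\left\lceil24c_0\left(d+\frac qT\right)\right\rceil .$$
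The algorithm works as follows:

1. Split the $n=3m$ examples into three blocks of size $m$.
2. Run $T$ rounds on each block. In a round, an example has weight $2^a$, where $a$ is the number of earlier hypotheses of this block that misclassify it. Draw $s$ examples of the block independently with probabilities proportional to the weights, and apply $L$ to them.
3. Form the majority of the $T$ hypotheses of each block, breaking ties in a fixed way. Output the majority of these three votes.

Step 2 is a form of the sampled boosting of da Cunha et al. (2024), who observed that it yields a stable randomized compression scheme. For independent data, Høgsgaard and Larsen (2025) bound the expected error of a majority of three boosted classifiers. We first analyze the algorithm on independent data and then transfer the result.

For one block, let $\psi(x)$ be the fraction of its $T$ hypotheses that err at $x$. Call the block *successful* if $\nu(\{\psi>1/4\})\le d+q$. Put $A=\{\psi\ge1/2\}$ for a successful block and $A=\emptyset$ otherwise.

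**Lemma 12** *A block is successful with probability at least $1-e^{-q}$. If its examples are independent and $c_2$ is a sufficiently large universal constant, then $A$ is $(\alpha,q)$-thin for $\alpha=c_2(d+q)/m$.*

**Proof** Call a round *bad* if its hypothesis errs on more than $1/24$ of the current weight. By (1), applied to the weighted block, a round is bad with conditional probability at most $e^{-s/c_0}$. So the probability of at least $T/24$ bad rounds is at most $2^Te^{-sT/(24c_0)}\le e^{-q}$. Otherwise the final total weight is at most $m\,2^{T/24}(1+1/24)^T\le m\,2^{T/8}$. An example with $\psi>1/4$ has final weight above $2^{T/4}$, so there are at most $m\,2^{-T/8}\le d+q$ such examples.

For thinness, fix $t,v\ge1$ and $R$ with $P(R)\le t\alpha$, and put $u=vt^{1/8}\alpha$. We may assume $u\le t\alpha$. By the Chernoff bound, $\nu(R)\le2mt\alpha$ except with probability $e^{-mt\alpha/3}\le e^{-mu/3}$.

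As in Schapire et al. (1998), we pass to a small random committee. Let $\ell=\lceil32\ln(512t)\rceil$. For any $\ell$ concepts of $C$, with repetitions allowed, consider the set of points at which at least $3\ell/8$ of them err. Let $\mathcal M$ be the family of all these sets. On $d\ell^2$ points it has at most $(e\ell^2)^{d\ell}<2^{d\ell^2}$ traces, so its VC-dimension is at most $d\ell^2$.

Suppose that $P(A\cap R)\ge u$ and $\nu(R)\le2mt\alpha$. Then the block is successful. Draw $\ell$ of its hypotheses independently and uniformly, and let $M\in\mathcal M$ be the resulting set. By Hoeffding's inequality, a point with $\psi\ge1/2$ lies outside $M$ with probability at most $e^{-\ell/32}\le1/(512t)$. The same bound holds for the probability that a point with $\psi\le1/4$ lies in $M$. Taking expectations over the committee gives
$$\mathbb E\,P((A\cap R)\setminus M)\le\frac{P(A\cap R)}{512},\qquad\mathbb E\,\nu(M\cap R\cap\{\psi\le1/4\})\le\frac{m\alpha}{256}.$$
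By Markov's inequality, and for $c_2\ge32$, some $M\in\mathcal M$ therefore satisfies
$$P(M\cap R)\ge\frac u2,\qquad\nu(M\cap R)\le\frac{m\alpha}{32}+d+q\le\frac{mu}{16}. \tag{9}$$

Let $k'$ be the largest even integer not exceeding $mu/(2e^4c_1)$. We have $mu=c_2(d+q)vt^{1/8}$, and $\ell^2\ln(2t)/t^{1/8}$ is bounded over $t\ge1$. So a large universal $c_2$ ensures that
$$k'\ge4d\ell^2,\qquad k'\ge d\ell^2\ln(2t)+5qv,\qquad mu/3\ge5qv .$$
Apply Lemma 6 to $\mathcal M$, with $d\ell^2$, $k'$ and $u/2$ in place of $d$, $k$ and $u$. A set satisfying (9) exists with probability at most $(2t)^{d\ell^2}e^{-k'}\le e^{-5qv}$. Altogether, $\Pr[P(A\cap R)\ge u]\le2e^{-5qv}\le v^{-4q}$. ■

An *$r$-query procedure* is a deterministic procedure that accesses $x_1,\dots,x_n$ only through $r\ge1$ queries of the following kind. It names functions $\varphi_1,\dots,\varphi_n:X\to[0,\infty]$, which may depend on earlier answers. It receives $(i,x_i)$ for the index $i$ whose pair $(\varphi_i(x_i),i)$ is lexicographically smallest. The list of answers is its *transcript*.

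The next lemma combines the thinning argument of Clarkson and Shor (1989) with truncated inclusion–exclusion. Indyk (2001) used the latter to analyze a single minimum under limited independence.

**Lemma 13** *Let $\mathcal G$ be a set of transcripts of an $r$-query procedure, let $q\ge 1$ be an integer, and let $k\ge17(r+q)$. The probability of $\mathcal G$ under a $k$-wise $P$-distributed input is at least its probability under $P^n$ minus $2e^{-q}$.*

**Proof** Let $I$ range over the nonempty sets of at most $r$ indices. For $y\in X^I$, run the procedure on $y$, minimizing over $I$ only. Let $\tau_I(y)$ be the transcript, and let $U_I$ be the set of $y$ for which every index in $I$ is returned. For $j\notin I$, let $V_j(y)$ be the set of $z\in X$ such that $(\varphi_j(z),j)$ is smaller than the winning pair in some query of this run.

Induction over the queries shows the following for every $J\supseteq I$. The run that minimizes over $J$ returns exactly the indices in $I$ if and only if
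$$x_I\in U_I\quad\text{and}\quad x_j\notin V_j(x_I)\ \text{ for all }j\in J\setminus I. \tag{10}$$
In that case its transcript is $\tau_I(x_I)$. Put $p_j=P(V_j(y))$ and $\pi_I(y)=\prod_{j\notin I}(1-p_j)$. Under $P^n$, the probability of $\mathcal G$ is
$$\sum_I\int_{U_I\cap\{\tau_I\in\mathcal G\}}\pi_I\,dP^I. \tag{11}$$

We first discard the small values of $\pi_I$. Draw the input from $P^n$, and let $J$ contain each index independently with probability $1/2$. By (10), the run on $J$ returns exactly $I$ with probability $2^{-|I|}\int_{U_I}\prod_{j\notin I}(1-p_j/2)\,dP^I$. These probabilities sum to at most 1. Since $\sqrt{1-p}\le1-p/2$, it follows that
$$\sum_I\int_{U_I}\sqrt{\pi_I}\,dP^I\le2^r .$$
Put $\Lambda=2(r+q)$. The points with $\pi_I<e^{-\Lambda}$ contribute at most $2^re^{-\Lambda/2}\le e^{-q}$ to (11).

Now let the input be $k$-wise $P$-distributed, and condition on $x_I=y$, where $\pi_I(y)\ge e^{-\Lambda}$. Then $\sum_jp_j\le\Lambda$. As $r+8\Lambda\le k$, any $8\Lambda$ of the other entries remain independent with law $P$, for almost every $y$.

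Consider the inclusion–exclusion expansion of the probability that $x_j\notin V_j(y)$ for all $j\notin I$, truncated after the terms of order $8\Lambda-1$. By the Bonferroni inequalities, the truncation is a lower bound. It has the same value as for independent entries, so it falls short of $\pi_I(y)$ by at most the sum of the terms of order $8\Lambda$. This sum is at most
$$\frac{\Lambda^{8\Lambda}}{(8\Lambda)!}\le\left(\frac e8\right)^{8\Lambda}\le e^{-8\Lambda}\le e^{-q}\pi_I(y).$$
So the remaining part of (11) shrinks by a factor no worse than $1-e^{-q}$. The total loss is at most $2e^{-q}$. ■

**Proof of Theorem 11** First let the sample be independent, and let $A_1,A_2,A_3$ be the sets $A$ of the three blocks. They are independent, so Lemmas 7 and 12 give
$$\Big\|\sum_{i<j}P(A_i\cap A_j)\Big\|_q\le21\alpha .$$
Except with probability $e^{-q}$, this sum is at most $21e\alpha\le\epsilon$. If all blocks are successful, the sum bounds the error of the output. The algorithm thus fails with probability at most $4e^{-q}$.

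Implement each weighted draw with fresh independent standard exponential variables $\xi_i$, by selecting the index in the current block that minimizes $\xi_i/w(x_i)$. Here $w$ is the current weight function, which is determined by $f$ and the earlier draws. The selected index has the required law. This draw is a query with $\varphi_i=\xi_i/w$ inside the block and $\varphi_i=\infty$ outside it.

Once all the exponential variables are fixed, the algorithm is an $r$-query procedure with
$$r=3sT=O(d\log(2/\epsilon)+\log(1/\delta)),$$
and its output is a function of the transcript. Apply Lemma 13 with $k=17(r+q)$ to the set of transcripts that lead to error at most $\epsilon$. Averaging over the exponential variables bounds the failure probability by $6e^{-q}\le\delta$. ■

## 6. Final Remarks

For three independent blocks, the order of independence required by the optimal PAC bound is $\Theta(d+\log(1/\delta))$, and the plain majority vote attains it. For a single sample, our upper and lower bounds on this order differ by a factor $\log(1/\epsilon)$ in the term $d$.

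**Algorithmic modifications.** In Theorem 8, each voter may use its own function $L$. Exact consistency is not needed either. Lemma 6 tolerates $mu/8$ training mistakes, so the proof is unchanged if each voter returns a member of $C$ with at most $4c_1(d+q)$ mistakes on its block.

**Efficiency issues.** Both algorithms run in polynomial time whenever $L$ and the evaluation of hypotheses do. Theorem 4 also saves randomness. Let $P$ be uniform on a pool of $2^b\ge m$ items, identified with $\mathbb F_{2^b}$. Draw two random polynomials $p_1,p_2$ of degree less than $k$, and evaluate $p_1$, $p_2$ and $p_1+p_2$ at $m$ fixed distinct points. The three blocks satisfy the assumption of the theorem. They use $O((d+\log(1/\delta))\,b)$ random bits, which is a factor of order $1/\epsilon$ fewer than independent sampling uses.

We do not know the answers to the following questions:

- Can some algorithm reach the optimal bound from a single $O(d+\log(1/\delta))$-wise independent sample? Theorem 10 rules out the plain vote.
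- What is the smallest constant that can replace the factor 32 in front of $d$ in Theorem 4?
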